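# A DIRECT CONVERGENCE PROOF FOR THE ABSTRACT GENERALIZED EPSILON-DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proper lower semicontinuous function on a real Hilbert space that is continuous on its domain. A theorem of Castillo Ventura and Papa Quiroz [*RAIRO-Oper. Res.* **58** (2024) 3417–3438] states that every strong accumulation point of their epsilon-descent algorithm is a generalized limiting critical point of this function. We prove the theorem from one inequality, obtained by summing the descent condition between consecutive terms of a convergent subsequence. The proof uses no auxiliary lemma, no lower bound on the objective and no convergence of the full sequence of values.

**Mathematics Subject Classification.** 90C26, 65K05.

**Keywords.** Nonsmooth optimization, nonconvex optimization, descent methods, summable errors, accumulation points.

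## 1. Introduction

Many methods for minimizing a nonconvex and nonsmooth function share two properties: each step lowers the objective by a multiple of its squared length, and its length bounds a subgradient at the new point. Attouch *et al.* [2] built an abstract convergence theory on these properties and the Kurdyka–Łojasiewicz inequality, and Frankel *et al.* [6] carried it to Hilbert spaces.

In computations both properties hold only approximately. Papa Quiroz *et al.* [8] allowed scalar errors in a proximal method for coercive functions. Castillo Ventura and Papa Quiroz [4] then formulated an abstract algorithm with errors in both properties. Their main result ([4], Thm. 5.1) says that its accumulation points are generalized limiting critical points when the objective $g$ is proper, lower semicontinuous and continuous on its domain.

The closest proofs that we know begin with a statement about the whole sequence of iterates $\{x^k\}$, obtained in one of two ways.

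- *By a lemma on perturbed monotone sequences.* In [4], a lemma from Polyak [9] is applied to $g(x^k)-\inf g$. It follows in turn that the values converge, that the steps vanish, and that a convergent subsequence keeps its limit when its indices are shifted by one. Mordukhovich and Pérez-Aros ([7], Prop. 3.7) use a related lemma for a reshuffling method.
- *By a Lyapunov sequence.* Sun *et al.* ([10], Lems. 3 and 5) and Zhou *et al.* ([11], Thm. 3.9), for other inexact schemes, add the tail of the error series to the objective value. The corrected values decrease and are bounded below, so they converge.

Both ways need a lower bound for the values and a convergence principle for real sequences. We observe that this stage can be omitted. Along a convergent subsequence, the hypotheses on $g$ already make the values converge. The only steps to be controlled are those arriving at the terms of this subsequence, and the square of each is controlled by the change of value since the preceding term, plus a tail of the error series. Telescoping a descent inequality is of course classical. The simplification lies in the choice of endpoints.

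This note contributes the following:

(a) A proof of Theorem 5.1 of [4] from the definitions, under exactly its stated hypotheses. It includes the case $\inf g=-\infty$, which the statement allows but the argument in [4] does not cover as written.

(b) Short proofs, from the same inequality, of the companion results of [4] for locally Lipschitz and for convex objectives, both assumed proper and lower semicontinuous. In the convex case the full sequence need not be bounded.

Sections 2 and 3 recall the definitions and the algorithm. Section 4 contains the proof. Sections 5 and 6 treat the companion results, and Section 7 concludes.

## 2. Basic concepts

Let $H$ be a real Hilbert space. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. An *accumulation point* of a sequence is the strong limit of a subsequence, and a *weak accumulation point* is the weak limit of a subsequence.

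Let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, that is, $\operatorname{dom}g=\{x:g(x)<+\infty\}\neq\emptyset$. It is *lower semicontinuous* if all the sets $\{x:g(x)\le c\}$, $c\in\mathbb R$, are closed. It is *continuous on its domain* if its restriction to $\operatorname{dom}g$ is continuous. The domain need not be closed.

**Definition 2.1** ([4], Def. 2.5)**.** For $x\in\operatorname{dom}g$ and $\epsilon\ge0$, the Fréchet $\epsilon$-subdifferential, the limiting Fréchet $\epsilon$-subdifferential and the generalized limit subdifferential are, respectively,

$$\hat\partial_\epsilon g(x)=\Big\{w\in H:\ \liminf_{h\to0,\ h\ne0}\frac{g(x+h)-g(x)-\langle w,h\rangle}{\|h\|}\ge-\epsilon\Big\},$$

$$\partial_\epsilon g(x)=\big\{w\in H:\ \exists\, y^l\to x,\ g(y^l)\to g(x),\ w^l\in\hat\partial_\epsilon g(y^l),\ w^l\rightharpoonup w\big\},$$

$$\bar\partial g(x)=\big\{w\in H:\ \exists\, y^l\to x,\ g(y^l)\to g(x),\ \eta_l\to0,\ w^l\in\partial_{\eta_l}g(y^l),\ w^l\rightharpoonup w\big\},$$

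where $\eta_l\ge 0$. We put $\partial g=\partial_0g$. A point $x$ with $0\in\bar\partial g(x)$ is a *generalized limiting critical point*.

All subdifferentials in this note are empty outside $\operatorname{dom}g$.

## 3. Abstract generalized epsilon-descent algorithm

**Algorithm 1** ([4], Algorithm 1)**.**

**Step 0:** Fix $x^0\in H$, constants $\theta,\kappa>0$ and nonnegative sequences $\{\epsilon_k\}$, $\{\beta_k\}$ with

$$\sum_{k\ge1}\epsilon_k<+\infty,\qquad \beta_k\to0. \tag{1}$$

**Step 1:** From $x^k$, obtain $x^{k+1},v^{k+1}\in H$ satisfying

$$g(x^{k+1})+\theta\|x^{k+1}-x^k\|^2\le g(x^k)+\epsilon_{k+1}, \tag{2}$$

$$v^{k+1}\in\partial_{\epsilon_{k+1}}g(x^{k+1}), \tag{3}$$

$$\|v^{k+1}\|\le\kappa\|x^{k+1}-x^k\|+\beta_{k+1}. \tag{4}$$

**Step 2:** Stop if $0\in\partial g(x^{k+1})$ or $x^{k+1}=x^k$. Otherwise repeat Step 1 with $k+1$ in place of $k$.

Statements about accumulation points concern infinite runs, so the stopping test plays no part in the proofs. By (3), $g(x^k)$ is finite for every $k\ge1$, even if $g(x^0)=+\infty$.

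## 4. Convergence analysis

**Theorem 4.1** ([4], Thm. 5.1)**.** *Let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and continuous on its domain, and let $\{x^k\}$ be generated by Algorithm 1. Then $0\in\bar\partial g(\bar x)$ for every accumulation point $\bar x$ of $\{x^k\}$.*

*Proof.* For $1\le m<n$, sum (2) over $k=m,\dots,n-1$ and discard all the squares but the last:

$$g(x^n)+\theta\|x^n-x^{n-1}\|^2\le g(x^m)+\sum_{j>m}\epsilon_j. \tag{5}$$

Let $x^{k_l}\to\bar x$. By (5) with $m=1$, the values $g(x^n)$, $n>1$, are bounded above. Hence $\bar x\in\operatorname{dom}g$ by lower semicontinuity, and $g(x^{k_l})\to g(\bar x)$ by continuity on the domain. Now (5) with $m=k_{l-1}$ and $n=k_l$ gives

$$\theta\|x^{k_l}-x^{k_l-1}\|^2\le g(x^{k_{l-1}})-g(x^{k_l})+\sum_{j>k_{l-1}}\epsilon_j\longrightarrow0, \tag{6}$$

so $v^{k_l}\to0$ by (4). Since $v^{k_l}\in\partial_{\epsilon_{k_l}}g(x^{k_l})$ and $\epsilon_{k_l}\to0$, Definition 2.1 gives $0\in\bar\partial g(\bar x)$. □

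The following remarks compare the proof with the earlier ones and examine its hypotheses. The proof does not depend on them.

**Remark 4.1.** The proof in [4] rests on Proposition 5.1 there, which asserts that $\{g(x^k)\}$ converges and $\|x^{k+1}-x^k\|\to0$ for every proper lower semicontinuous $g$. That proposition tacitly uses $\inf g>-\infty$. Indeed, on $H=\mathbb R$ the data
$$g(x)=-x,\quad x^k=k,\quad v^k=-1,\quad \theta=\kappa=1,\quad \epsilon_k=\beta_k=0$$
satisfy (1)–(4), while the values tend to $-\infty$ and all steps have length one.

Either argument described in Section 1 can be adapted to Theorem 4.1 by first deriving a lower bound for the values from the existence of an accumulation point. One then proves that all the values converge and that all the steps vanish. It still remains to verify that $\bar x\in\operatorname{dom}g$ and $g(x^{k_l})\to g(\bar x)$, because Definition 2.1 requires it. Inequality (6) shows that this last verification makes the preceding ones unnecessary.

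**Remark 4.2.** No information on the convergence of values and steps is lost. In the setting of the proof, fix $m$ in (5) and let $n=k_l\to\infty$. This gives $g(\bar x)\le g(x^m)+\sum_{j>m}\epsilon_j$, hence $g(\bar x)\le\liminf_k g(x^k)$. Taking instead $m=k_l$, and letting first $n\to\infty$ and then $l\to\infty$, gives $\limsup_k g(x^k)\le g(\bar x)$. Thus $g(x^k)\to g(\bar x)$, and $\|x^{k+1}-x^k\|\to0$ by (2).

**Remark 4.3.** Continuity on the domain cannot be deleted from the theorem. Consider the lower semicontinuous function on $\mathbb R$ given by $g(x)=x$ for $x\le0$ and $g(x)=1+x^2$ for $x>0$. Conditions (1)–(4) hold with
$$x^k=2^{-k},\quad v^k=2x^k,\quad \theta=1,\quad \kappa=2,\quad \epsilon_k=\beta_k=0,$$
and $x^k\to0$. For $y\le0$, taking $h<0$ in Definition 2.1 shows that $\hat\partial_\epsilon g(y)\subset[1-\epsilon,+\infty)$. Any sequence with $g(y^l)\to g(y)\le 0$ eventually satisfies $y^l\le0$. Therefore $\partial_\epsilon g(y)\subset[1-\epsilon,+\infty)$ for $y\le0$, and $\bar\partial g(0)\subset[1,+\infty)$.

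## 5. The algorithm for locally Lipschitz functions

Before its last sentence, the proof of Theorem 4.1 uses (3) only to know that $g(x^k)$ is finite for $k\ge1$. It therefore yields $v^{k_l}\to0$ for other subdifferentials too. A similar observation is made for a nonmonotone subgradient method by Aragón-Artacho *et al.* [1].

Call $g$ *locally Lipschitz* if it is finite and Lipschitz on a neighborhood of each point of its domain. For $x\in\operatorname{dom}g$ set, as in Definition 6.1 of [4],

$$g^\circ(x,u)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+tu)-g(y)}{t},\qquad \partial^\circ_\epsilon g(x)=\{v:\ g^\circ(x,u)\ge\langle v,u\rangle-\epsilon\ \ \forall u\in H\}.$$

For each $u$, the function $g^\circ(\cdot,u)$ is upper semicontinuous at every point near which $g$ is Lipschitz ([5], Prop. 2.1.1).

**Proposition 5.1** ([4], Prop. 6.1)**.** *Let $g$ be proper, lower semicontinuous and locally Lipschitz. Suppose that (1)–(4) hold with $\partial^\circ_{\epsilon_{k+1}}$ in place of $\partial_{\epsilon_{k+1}}$. Then every accumulation point $\bar x$ of $\{x^k\}$ is Clarke critical, that is, $0\in\partial_0^\circ g(\bar x)$.*

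*Proof.* Let $x^{k_l}\to\bar x$. Since $g$ is continuous on its domain, the proof of Theorem 4.1 gives $\bar x\in\operatorname{dom}g$ and $v^{k_l}\to0$. Hence, for every $u\in H$,
$$g^\circ(\bar x,u)\ge\limsup_l g^\circ(x^{k_l},u)\ge\lim_l\big(\langle v^{k_l},u\rangle-\epsilon_{k_l}\big)=0.\qquad\square$$

## 6. The algorithm for convex functions

For $x\in\operatorname{dom}g$, the $\epsilon$-Fenchel subdifferential is
$$\partial^F_\epsilon g(x)=\{v:\ g(z)\ge g(x)+\langle v,z-x\rangle-\epsilon\ \ \forall z\in H\}.$$

We use two standard facts ([3], Prop. 3.5 and Cor. 3.9). If $y^l\rightharpoonup y$, then $\{y^l\}$ is bounded, and $g(y)\le\liminf_l g(y^l)$ for every convex lower semicontinuous $g$. The next result is proved in Proposition 7.1 of [4] for bounded sequences.

**Proposition 6.1.** *Let $g$ be proper, lower semicontinuous and convex. Suppose that (1)–(4) hold with $\partial^F_{\epsilon_{k+1}}$ in place of $\partial_{\epsilon_{k+1}}$. Then every weak accumulation point of $\{x^k\}$ minimizes $g$.*

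*Proof.* Let $x^{k_l}\rightharpoonup\bar x$, with all $k_l>1$. The values $g(x^{k_l})$ are bounded above by (5), and $\liminf_l g(x^{k_l})\ge g(\bar x)>-\infty$. After passing to a subsequence, they converge to a real number $c\ge g(\bar x)$. Then (6) holds, and $v^{k_l}\to0$ by (4). For each $z\in H$,
$$g(z)\ge g(x^{k_l})+\langle v^{k_l},z-x^{k_l}\rangle-\epsilon_{k_l}.$$
As $\{x^{k_l}\}$ is bounded, the right side tends to $c$. Thus $g(z)\ge g(\bar x)$. □

## 7. Conclusions

For a proper lower semicontinuous objective that is continuous on its domain, the generalized criticality of accumulation points of Algorithm 1 follows from two uses of inequality (5). The first places the accumulation point in the domain, and the second makes the subgradients vanish along the subsequence. As in [4], the theorem asserts neither the existence of accumulation points nor the convergence of the whole sequence of iterates. Those conclusions require further hypotheses.
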